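# AN ELEMENTARY PROOF OF THE APPROXIMATION THEOREM FOR MATCHING FOR TEAMS WITH LIPSCHITZ COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Neufeld and Xiang that turns approximate solutions of a parametric relaxation of matching for teams into approximate matching equilibria. As in the original, the spaces are compact metric spaces, the costs are Lipschitz, and the finitely many test functions are continuous. The error constant is unchanged. The proof places all objective values in one chain of inequalities and derives the gluing of measures from one finite sum. Its only external input is the weak compactness of probability measures, so it needs no strong duality and no disintegration. The same devices control the error and give subsequential convergence to an equilibrium as the error tends to 0. We also prove that the associated cutting-plane algorithm terminates if the type measures have full support and the test functions, together with the constant 1, are linearly independent. The existence of equilibria for Lipschitz costs follows as a corollary.

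*Key words and phrases.* Matching for teams; optimal transport; moment relaxation.

## 1. Introduction

This paper simplifies the theory behind the approximation scheme of Neufeld and Xiang [10] for the matching for teams problem of Carlier and Ekeland [3]. We keep the hypotheses of the main result of [10], which is Theorem 2.13 there.

**Assumption 1.1** (Matching for teams with Lipschitz costs). *The spaces $\mathcal X_1,\dots,\mathcal X_N,\mathcal Z$ are non-empty compact metric spaces. For each $i$, $\mu_i$ is a Borel probability measure on $\mathcal X_i$, and $c_i:\mathcal X_i\times\mathcal Z\to\mathbb R$ satisfies, for constants $L_i^{(1)},L_i^{(2)}>0$,*
$$|c_i(x,z)-c_i(x',z')|\le L_i^{(1)}d(x,x')+L_i^{(2)}d(z,z').$$

Here $\mu_i$ is the distribution of agent types in category $i$, and $c_i(x,z)$ is what it costs type $x$ to join a team that trades quality $z$.

An *allocation* $(\nu,\gamma)$ consists of a probability measure $\nu$ on $\mathcal Z$ and couplings $\gamma_i\in\Gamma(\mu_i,\nu)$ for $i=1,\dots,N$. A family $\varphi=(\varphi_i)_{i=1:N}$ of continuous functions on $\mathcal Z$ is *balanced* if $\sum_i\varphi_i=0$. We write $\varphi_i^{c_i}(x):=\min_z\{c_i(x,z)-\varphi_i(z)\}$, which is a Lipschitz function of $x$.

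**Definition 1.2** (Matching equilibrium [3]). *A balanced family $\varphi$ and an allocation $(\nu,\gamma)$ form a matching equilibrium if $\varphi_i^{c_i}(x)+\varphi_i(z)=c_i(x,z)$ holds $\gamma_i$-almost everywhere for each $i$.*

Let $W_{c_i}(\mu_i,\nu)$ be the infimum of $\int c_i\,\mathrm d\gamma_i$ over $\gamma_i\in\Gamma(\mu_i,\nu)$, and put
$$J(\gamma):=\sum_{i=1}^N\int c_i\,\mathrm d\gamma_i,\qquad P(\nu):=\sum_{i=1}^NW_{c_i}(\mu_i,\nu),\qquad D(\varphi):=\sum_{i=1}^N\int\varphi_i^{c_i}\,\mathrm d\mu_i.$$
The primal and dual problems are
$$\alpha:=\inf\{P(\nu):\nu\in\mathcal P(\mathcal Z)\},\tag{MT}$$
$$\alpha^*:=\sup\{D(\varphi):\varphi\text{ balanced}\}.\tag{MT*}$$

From approximate solutions of a parametric version of these problems, Neufeld and Xiang construct a balanced family and two allocations. Their theorem makes six assertions about these objects. The idea of our proof is that all the objective values involved lie between the parametric objective and the cost of an allocation. It therefore suffices to bound the length of that interval.

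**Related work.** The theorem, the constructions and the algorithm are those of [10]. A revised version [11] measures errors by the primal–dual gap and describes the construction by random variables, and we borrow both viewpoints. Moment relaxations of optimal transport were developed in [1, 9].

Transforming $N-1$ transfer functions and balancing with the last one goes back to [3], as does re-optimizing the quality for a given team. The reassembly operation of [9] is closely related to the shadow of Eckstein and Nutz [6]. Our finite sum (2.1) is a variant of the block approximation in [4], and we regard the passage from it to the gluing lemma as folklore. Proposition 2.7(i) is known: see [9] for hat functions and [5, Theorem A] for localized partitions of unity. The termination argument is that of Kelley [8].

The development in [10] draws on the existence and duality theory of [3], a strong duality theorem for the parametric problems, the gluing lemma [13, Lemma 7.6], results of [9] on reassembly and moment sets, and the theory of semi-infinite programs [7]. We assume none of these, and it is in this sense that our proof is simpler. The comparison rests on the main texts of [10, 11], since we have not seen the appendices containing their proofs. The individual cost estimates in Section 4.1 are dictated by the construction, and we claim no priority for them.

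**Contributions and outline of the paper.**

1. We prove [10, Theorem 2.13] under its original hypotheses, together with the existence of the couplings it uses (Theorem 2.5). The complete proof is Section 4.1.
2. Under the same hypotheses we deduce the convergence theorem [10, Theorem 2.16] (Theorem 2.6). When the test functions and constants span partitions of unity, we also give a closed-form allocation that requires no optimal transport computation (Proposition 2.7).
3. Under the full support and independence conditions of [10], we prove that the cutting-plane algorithm terminates (Theorem 3.2). For Lipschitz costs, the existence of equilibria and the equality $\alpha=\alpha^*$ then follow (Corollary 3.3).

Section 2 states the approximation results, Section 3 treats the algorithm, and Section 4 contains the proofs. We do not revisit the complexity and sparsity results of [10], or the test functions of its Setting 2.18.

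**Notions and notations.** All metrics are written $d$, and products carry the sum metric. The symbols $\mathcal P(\mathcal Y)$, $\mathcal C(\mathcal Y)$ and $\Gamma(\cdot,\dots,\cdot)$ stand for Borel probability measures, continuous functions and couplings. The distance $W_1$ is the optimal transport cost for $d$. We write $u\sigma$ for the measure with density $u$ with respect to $\sigma$, and $X\sim\sigma$ if $X$ has law $\sigma$. An *$\epsilon$-optimizer* is a feasible point whose value is within $\epsilon$ of the optimal value.

We use the following textbook facts, where $\mathcal Y$ is a compact metric space. Theorem 2.5 needs only (F1).

- **(F1)** Every sequence in $\mathcal P(\mathcal Y)$ has a weakly convergent subsequence (Prokhorov).
- **(F2)** On $\mathcal P(\mathcal Y)$, weak convergence and $W_1$-convergence coincide [13, Theorem 7.12].
- **(F3)** A bounded equicontinuous sequence in $\mathcal C(\mathcal Y)$ has a uniformly convergent subsequence (Arzelà–Ascoli).
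- **(F4)** If a finite linear program has an optimizer, so does its dual, and the two values agree [12, Chapter 5].

## 2. Approximation of matching for teams

### 2.1. The parametric formulation

Fix finite, possibly empty, sets of test functions $\mathcal G_i\subset\mathcal C(\mathcal X_i)$ and $\mathcal H\subset\mathcal C(\mathcal Z)$. Let $\operatorname{span}_1(\mathcal G)$ be the span of $\mathcal G$ and the constant 1. Write $\sigma\overset{\mathcal G}{\sim}\sigma'$ if the probability measures $\sigma,\sigma'$ give the same integral to every member of $\mathcal G$, and set
$$\overline W_{\mu_i,\mathcal G_i}:=\sup\{W_1(\sigma,\mu_i):\sigma\overset{\mathcal G_i}{\sim}\mu_i\},\qquad \overline W_{\mathcal H}:=\sup\{W_1(\sigma,\sigma'):\sigma\overset{\mathcal H}{\sim}\sigma'\}.$$

Let $V$ be the finite-dimensional space of families $v=(\psi_i,w_i)_{i=1:N}$ with $\psi_i\in\operatorname{span}_1(\mathcal G_i)$, $w_i\in\operatorname{span}(\mathcal H)$ and $\sum_iw_i=0$. Put
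$$f_i^v(x,z):=\psi_i(x)+w_i(z),\qquad \ell(v):=\sum_{i=1}^N\int\psi_i\,\mathrm d\mu_i.$$
In the coordinates of [10], $\psi_i=y_{i,0}+\langle\boldsymbol g_i,\boldsymbol y_i\rangle$ and $w_i=\langle\boldsymbol h,\boldsymbol w_i\rangle$. The two parametric problems are
$$\sup\{\ell(v):v\in V,\ f_i^v\le c_i\ \ \forall i\},\tag{MT$^*_{\rm par}$}$$
$$\inf\{J(\theta):\theta_i\in\Gamma(\bar\mu_i,\bar\nu_i),\ \bar\mu_i\overset{\mathcal G_i}{\sim}\mu_i,\ \bar\nu_i\overset{\mathcal H}{\sim}\bar\nu_1\ \ \forall i\}.\tag{MT$_{\rm par}$}$$
Feasible points satisfy $\ell(v)=\sum_i\int f_i^v\,\mathrm d\theta_i\le J(\theta)$. Hence both are $\epsilon$-optimizers whenever $J(\theta)\le\ell(v)+\epsilon$.

### 2.2. Gluing by a finite sum

**Definition 2.1** ($\rho$-partition). *A $\rho$-partition of a compact metric space $\mathcal Y$ is a finite family $\mathcal U$ of non-negative continuous functions with sum 1 such that each set $\{u>0\}$, $u\in\mathcal U$, has diameter at most $\rho$.*

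Such a family exists for every $\rho>0$. Take a maximal set $A\subseteq\mathcal Y$ whose points are at least $\rho/2$ apart; it is finite by compactness. By maximality, the functions $(\rho/2-d(\cdot,a))^+$, $a\in A$, have an everywhere positive sum. Dividing them by this sum gives a $\rho$-partition, which we call a *net partition*. Its members are linearly independent, since each equals 1 at its own point of $A$ and 0 at the others.

**Lemma 2.2** (Gluing). *Let $\mathcal Y,\mathcal S_1,\dots,\mathcal S_n$ be compact metric spaces, let $q_j:\mathcal S_j\to\mathcal Y$ be continuous, and let $\sigma_j\in\mathcal P(\mathcal S_j)$. Put $\Delta(s_1,\dots,s_n):=\max_{j,k}d(q_j(s_j),q_k(s_k))$.*

*(i) Let $\mathcal U$ be a $\rho$-partition of $\mathcal Y$ such that, for each $u\in\mathcal U$, the number $m_u:=\int u\circ q_j\,\mathrm d\sigma_j$ does not depend on $j$. Then*
$$\Pi:=\sum_{u:\,m_u>0}m_u\bigotimes_{j=1}^n\frac{(u\circ q_j)\,\sigma_j}{m_u}\tag{2.1}$$
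*is a coupling of $\sigma_1,\dots,\sigma_n$ under which $\Delta\le\rho$ almost surely.*

*(ii) If the measures $\sigma_j\circ q_j^{-1}$ all coincide, then $\Delta=0$ almost surely under some coupling of $\sigma_1,\dots,\sigma_n$.*

The next definition restates [10, Definitions 2.9 and 2.10] in terms of random variables.

**Definition 2.3** (Reassembly and binding). *Let $\hat\theta_i\in\Gamma(\hat\mu_i,\hat\nu_i)$ be a measure on $\mathcal X_i\times\mathcal Z$, and let $\hat\nu\in\mathcal P(\mathcal Z)$. A measure $\hat\gamma_i\in\Gamma(\mu_i,\hat\nu)$ is a reassembly of $\hat\theta_i$ if some probability space carries $(X,Z)\sim\hat\theta_i$ and $(\bar X,\bar Z)\sim\hat\gamma_i$ with*
$$\mathbb E\,d(X,\bar X)=W_1(\hat\mu_i,\mu_i),\qquad \mathbb E\,d(Z,\bar Z)=W_1(\hat\nu_i,\hat\nu).$$
*A binding of $\hat\gamma_1,\dots,\hat\gamma_N$ is the law of $(\bar X_1,\dots,\bar X_N)$ for any random variables $\bar X_1,\dots,\bar X_N,\bar Z$ such that $(\bar X_i,\bar Z)\sim\hat\gamma_i$ for all $i$.*

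### 2.3. Approximate matching equilibria and their convergence

Let $v=(\psi_i,w_i)_{i=1:N}$ be feasible for $(\mathrm{MT}^*_{\rm par})$, and let $z_0\in\mathcal Z$ be arbitrary. Put $t_i(z):=\min_x\{c_i(x,z)-\psi_i(x)\}$ for $i=1,\dots,N$. The transfer functions of [10, (2.9)] are
$$\tilde\varphi_i:=t_i-t_i(z_0)\quad(i<N),\qquad \tilde\varphi_N:=-\sum_{i<N}\tilde\varphi_i.\tag{2.2}$$

**Proposition 2.4** (The chain of values). *Under Assumption 1.1, the family $\tilde\varphi$ is balanced, and $\tilde\varphi_i$ is $L_i^{(2)}$-Lipschitz for $i<N$. Every allocation $(\nu,\gamma)$ satisfies*
$$\ell(v)\le D(\tilde\varphi)\le\alpha^*\le\alpha\le P(\nu)\le J(\gamma).\tag{2.3}$$
*Consequently, with $e:=J(\gamma)-\ell(v)$, the family $\tilde\varphi$ is an $e$-optimizer of $(\mathrm{MT}^*)$, the measure $\nu$ is an $e$-optimizer of $(\mathrm{MT})$, and $\int c_i\,\mathrm d\gamma_i\le W_{c_i}(\mu_i,\nu)+e$ for each $i$.*

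Parts (i)–(vi) of the next theorem contain the six assertions of [10, Theorem 2.13]. Part (vii) records the computable error estimates.

**Theorem 2.5** (Approximation of matching for teams). *Suppose Assumption 1.1, fix test functions as in Section 2.1, and for $\epsilon_{\rm LSIP}>0$ put*
$$\epsilon_{\rm approx}:=\epsilon_{\rm LSIP}+(N-1)\max_i\{L_i^{(2)}\}\,\overline W_{\mathcal H}+\sum_{i=1}^NL_i^{(1)}\overline W_{\mu_i,\mathcal G_i}.$$
*Let $\hat v$ and $\hat\theta$ be feasible for $(\mathrm{MT}^*_{\rm par})$ and $(\mathrm{MT}_{\rm par})$, let $\hat\mu_i,\hat\nu_i$ be the marginals of $\hat\theta_i$, and let $\hat\nu\in\mathcal P(\mathcal Z)$. Assume that*
$$J(\hat\theta)\le\ell(\hat v)+\epsilon_{\rm LSIP},\qquad \sum_{i=1}^NW_1(\hat\nu_i,\hat\nu)\le(N-1)\overline W_{\mathcal H}.\tag{2.4}$$
*Then:*

*(i) $\ell(\hat v)\le\alpha$.*

*(ii) The family $\tilde\varphi$ built from $\hat v$ by (2.2) is an $\epsilon_{\rm approx}$-optimizer of $(\mathrm{MT}^*)$, and $\tilde\varphi_i$ is $L_i^{(2)}$-Lipschitz for $i<N$.*

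*(iii) $P(\hat\nu)\le\alpha+\epsilon_{\rm approx}$.*

*(iv) Each $\hat\theta_i$ has a reassembly $\hat\gamma_i\in\Gamma(\mu_i,\hat\nu)$, and every such reassembly satisfies $\int c_i\,\mathrm d\hat\gamma_i\le W_{c_i}(\mu_i,\hat\nu)+\epsilon_{\rm approx}$.*

*(v) Any such $\hat\gamma_1,\dots,\hat\gamma_N$ have a binding. Let $\tilde\mu$ be any binding, and let $\tilde z:\prod_i\mathcal X_i\to\mathcal Z$ be any Borel map such that $\tilde z(x_1,\dots,x_N)$ minimizes $\sum_ic_i(x_i,\cdot)$. Then $\tilde\nu:=\tilde\mu\circ\tilde z^{-1}$ satisfies $P(\tilde\nu)\le\alpha+\epsilon_{\rm approx}$.*

*(vi) With $\pi_i$ the $i$-th coordinate map, $\tilde\gamma_i:=\tilde\mu\circ(\pi_i,\tilde z)^{-1}$ belongs to $\Gamma(\mu_i,\tilde\nu)$ and satisfies $\int c_i\,\mathrm d\tilde\gamma_i\le W_{c_i}(\mu_i,\tilde\nu)+\epsilon_{\rm approx}$.*

*(vii) The numbers $\hat\epsilon:=J(\hat\gamma)-\ell(\hat v)$ and $\tilde\epsilon:=J(\tilde\gamma)-\ell(\hat v)$ satisfy*
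$$\tilde\epsilon\le\hat\epsilon\le\epsilon_{\rm LSIP}+\sum_{i=1}^N\Big(L_i^{(1)}W_1(\hat\mu_i,\mu_i)+L_i^{(2)}W_1(\hat\nu_i,\hat\nu)\Big)\le\epsilon_{\rm approx}.\tag{2.5}$$
*One may replace $\epsilon_{\rm approx}$ by $\hat\epsilon$ in (ii)–(iv), and by $\tilde\epsilon$ in (ii), (v) and (vi).*

As in [10], the map $\tilde z$ is part of the data. Such a map always exists [2, Proposition 7.33], but none of our proofs uses this fact.

**Theorem 2.6** (Convergence to a matching equilibrium). *Suppose Assumption 1.1. For each $l\in\mathbb N$ take data as in Theorem 2.5, and assume that $\epsilon_{\rm approx}^{(l)}\to0$. Let $(\nu^{(l)},\gamma^{(l)})$ be either of the two allocations constructed there. Then $(\tilde\varphi^{(l)},\nu^{(l)},\gamma^{(l)})_{l\in\mathbb N}$ has a subsequence along which the functions converge uniformly and the measures converge in $W_1$. The limit of every such subsequence is a matching equilibrium.*

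### 2.4. Control of the approximation error

**Proposition 2.7** (Partitions of unity as test functions). *Suppose Assumption 1.1. Assume that each $\operatorname{span}_1(\mathcal G_i)$ contains a $\rho_i$-partition $\mathcal U_i$ of $\mathcal X_i$, and that $\operatorname{span}_1(\mathcal H)$ contains a $\rho_0$-partition $\mathcal U_0$ of $\mathcal Z$ with no identically zero member.*

*(i) We have $\overline W_{\mu_i,\mathcal G_i}\le\rho_i$ and $\overline W_{\mathcal H}\le\rho_0$.*

*(ii) Let $\theta$ be feasible for $(\mathrm{MT}_{\rm par})$. Choose $z_h\in\{h>0\}$ for each $h\in\mathcal U_0$, and put $p_i(u,h):=\int u(x)h(z)\,\mathrm d\theta_i$ for $u\in\mathcal U_i$. Then*
$$\nu^\circ:=\sum_{h\in\mathcal U_0}\Big(\int h(z)\,\mathrm d\theta_1\Big)\delta_{z_h},\qquad \gamma_i^\circ:=\sum_{u,h:\,p_i(u,h)>0}p_i(u,h)\,\frac{u\mu_i}{\int u\,\mathrm d\mu_i}\otimes\delta_{z_h}$$
*form an allocation, and $J(\gamma^\circ)\le J(\theta)+\sum_i\big(L_i^{(1)}\rho_i+L_i^{(2)}\rho_0\big)$.*

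Together with Proposition 2.4, part (ii) gives an approximate equilibrium in closed form.

**Example 2.8** (Hat functions [10, Setting 2.19]). Let $\mathcal Y\subset\mathbb R^n$ be compact, with a metric given by a norm. Cover $\mathcal Y$ by finitely many $n$-simplices that meet in common faces and have edges of length at most $\eta$. On each simplex, the hat function of a vertex $a$ is the barycentric coordinate of $a$, or 0 if $a$ is not a vertex of that simplex.

These definitions agree on common faces. The hat functions are therefore continuous, non-negative and sum to 1. Each vanishes at distances greater than $\eta$ from its vertex, so they form a $2\eta$-partition of $\mathcal Y$. Proposition 2.7(i) thus gives the constant used in [10, Theorem 2.20(i)].

If the interior of every simplex meets the interior of $\mathcal Y$, the hat functions are linearly independent on $\mathcal Y$. Indeed, a combination that vanishes on $\mathcal Y$ is affine on each simplex and vanishes on a non-empty open part of it. Its values at the vertices, which are its coefficients, are then zero.

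## 3. Numerical method

The following conditions are contained in [10, Assumption 3.2], where the independence is phrased as affine independence of vectors of function values.

**Assumption 3.1.** *Assumption 1.1 holds and $\operatorname{supp}(\mu_i)=\mathcal X_i$ for all $i$. Each of $\mathcal G_1,\dots,\mathcal G_N,\mathcal H$, with the constant 1 appended, is a linearly independent family.*

For finite sets $K_i\subseteq\mathcal X_i\times\mathcal Z$, consider the linear program
$$\max\{\ell(v):v\in V,\ f_i^v\le c_i\text{ on }K_i\ \ \forall i\}.\tag{LP$_K$}$$
Its dual is $(\mathrm{MT}_{\rm par})$ restricted to measures $\theta_i$ supported on $K_i$. To see this, take the multipliers of the inequalities as the weights of $\theta_i$. The variables $\psi_i$ fix the total mass and the $\mathcal G_i$-moments of $\theta_i$. The variables $w_i$, being subject to $\sum_iw_i=0$, force the $\mathcal H$-moments to agree.

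**Algorithm 1** (Cutting planes [10, Algorithm 1]). Fix $\epsilon_{\rm LSIP}>0$, and start from finite sets $K_i$ for which $(\mathrm{LP}_K)$ has bounded superlevel sets. As in [10], the subproblems are assumed to be solved exactly.

1. Find an optimizer $v$ of $(\mathrm{LP}_K)$ and an optimizer $\theta$ of its dual.
2. For each $i$, find $e_i:=\max_{\mathcal X_i\times\mathcal Z}(f_i^v-c_i)$ and a point $s_i$ attaining it.
3. If $\sum_ie_i>\epsilon_{\rm LSIP}$, add $s_i$ (and optionally finitely many other points) to $K_i$ for each $i$, and return to Step 1.
4. Otherwise, output $\hat\theta:=\theta$ and $\hat v:=(\psi_i-e_i,w_i)_{i=1:N}$.

**Theorem 3.2** (Properties of Algorithm 1). *Suppose Assumption 3.1.*

*(i) Admissible starting sets exist.*

*(ii) From any admissible start, the algorithm stops after finitely many iterations. Its outputs are feasible for the parametric problems and satisfy $J(\hat\theta)\le\ell(\hat v)+\epsilon_{\rm LSIP}$.*

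*(iii) For any $j$, Theorem 2.5 applies to the outputs with $\hat\nu:=\hat\nu_j$, and*
$$\tilde\epsilon\le\hat\epsilon\le\epsilon_{\rm LSIP}+\sum_{i=1}^NL_i^{(1)}\overline W_{\mu_i,\mathcal G_i}+\sum_{i\ne j}L_i^{(2)}\overline W_{\mathcal H}.$$

*(iv) For every $\epsilon>\epsilon_{\rm LSIP}$, the test functions can be chosen so that Assumption 3.1 holds and $\epsilon_{\rm approx}\le\epsilon$. Hat functions may be used if every space is as in Example 2.8 and has arbitrarily fine covers satisfying the interior condition there.*

**Corollary 3.3** (Existence and duality, Lipschitz case of [3]). *Under Assumption 1.1, a matching equilibrium exists and $\alpha=\alpha^*$.*

**Remark 3.4.** Algorithm 2 of [10] forms reassemblies and a binding from the outputs above. Theorems 2.5 and 3.2, with (2.3), give the guarantees of [10, Theorem 3.7] for any choice of the $W_1$-optimal couplings involved. The comparisons between bounds in part (vi) of that theorem must be read as non-strict, as the case $c_i\equiv0$ shows. We do not reprove the classical recipes for computing optimal couplings in [10, Lemma 3.1].

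## 4. Proof of theoretical results

### 4.1. Proof of the main theorem

*Proof of Lemma 2.2.* (i) If $m_u=0$, then $(u\circ q_j)\sigma_j$ is the zero measure. The $j$-th marginal of $\Pi$ is therefore $\sum_{u\in\mathcal U}(u\circ q_j)\sigma_j=\sigma_j$. Under the term indexed by $u$, all the points $q_j(s_j)$ lie in $\{u>0\}$ almost surely, so $\Delta\le\rho$.

(ii) Part (i) now applies to every net partition and gives couplings with $\int\Delta\,\mathrm d\Pi\le\rho$. Let $\rho\to0$ and take a weak limit by (F1). The limit has the same marginals, and it gives integral 0 to the continuous function $\Delta\ge0$. ∎

*Proof of Proposition 2.4.* Each $t_i$ is a minimum of $L_i^{(2)}$-Lipschitz functions, so it is $L_i^{(2)}$-Lipschitz. By (2.2), this proves the first assertion.

Feasibility of $v$ gives $t_i\ge w_i$, and hence $\sum_it_i\ge0$. The balanced family
$$\varphi:=\Big(t_1,\dots,t_{N-1},-\sum_{i<N}t_i\Big)$$
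therefore satisfies $\varphi_i\le t_i$ for every $i$, including $i=N$. This says that $\varphi_i(z)\le c_i(x,z)-\psi_i(x)$ for all $x,z$, that is, $\psi_i\le\varphi_i^{c_i}$. Thus $\ell(v)\le D(\varphi)$. Since $\tilde\varphi_i=\varphi_i-\varphi_i(z_0)$ and the constants $\varphi_i(z_0)$ sum to 0, we have $D(\tilde\varphi)=D(\varphi)$. This is the first inequality of (2.3).

Now let $\varphi$ be any balanced family and $(\nu,\gamma)$ any allocation. Since $\sum_i\int\varphi_i\,\mathrm d\nu=0$,
$$J(\gamma)-D(\varphi)=\sum_{i=1}^N\int\big(c_i(x,z)-\varphi_i^{c_i}(x)-\varphi_i(z)\big)\,\mathrm d\gamma_i.\tag{4.1}$$
The integrands are non-negative, so $D(\varphi)\le J(\gamma)$. Optimizing both sides gives $\alpha^*\le\alpha$. The other inequalities in (2.3) hold by definition.

Any two terms of (2.3) differ by at most $e$, so $\tilde\varphi$ and $\nu$ are $e$-optimizers. Finally, the non-negative numbers $\int c_i\,\mathrm d\gamma_i-W_{c_i}(\mu_i,\nu)$ sum to $J(\gamma)-P(\nu)\le e$, so each is at most $e$. ∎

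*Proof of Theorem 2.5.* **Existence.** By (F1), the infimum defining $W_1$ is attained. Lemma 2.2(ii), applied to coordinate projections, joins any laws along a marginal that they share. Join $\hat\theta_i$ along $\hat\mu_i$ to an optimal coupling of $\hat\mu_i$ and $\mu_i$. Then join the result along $\hat\nu_i$ to an optimal coupling of $\hat\nu_i$ and $\hat\nu$. This gives a reassembly. Joining $\hat\gamma_1,\dots,\hat\gamma_N$ along $\hat\nu$ gives a binding.

**The first allocation.** For any reassembly, with random variables as in Definition 2.3,
$$\int c_i\,\mathrm d\hat\gamma_i-\int c_i\,\mathrm d\hat\theta_i=\mathbb E\big[c_i(\bar X,\bar Z)-c_i(X,Z)\big]\le L_i^{(1)}W_1(\hat\mu_i,\mu_i)+L_i^{(2)}W_1(\hat\nu_i,\hat\nu).$$
Summing over $i$ and using the first condition in (2.4) gives the middle inequality of (2.5). The last inequality of (2.5) follows from $\hat\mu_i\overset{\mathcal G_i}{\sim}\mu_i$ and the second condition in (2.4). Proposition 2.4, applied to $(\hat\nu,\hat\gamma)$, now gives (i)–(iv) with error $\hat\epsilon\le\epsilon_{\rm approx}$.

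**The second allocation.** Let $\bar X_1,\dots,\bar X_N,\bar Z$ realize the binding $\tilde\mu$, and put $\tilde Z:=\tilde z(\bar X_1,\dots,\bar X_N)$. Then $\bar X_i\sim\mu_i$, $\tilde Z\sim\tilde\nu$ and $(\bar X_i,\tilde Z)\sim\tilde\gamma_i$, so $(\tilde\nu,\tilde\gamma)$ is an allocation. By the minimizing property of $\tilde z$,
$$J(\tilde\gamma)=\mathbb E\sum_ic_i(\bar X_i,\tilde Z)\le\mathbb E\sum_ic_i(\bar X_i,\bar Z)=J(\hat\gamma).$$
Thus $\tilde\epsilon\le\hat\epsilon$. Proposition 2.4, applied to $(\tilde\nu,\tilde\gamma)$, gives (ii), (v) and (vi) with error $\tilde\epsilon$. This also completes (vii). ∎

### 4.2. Proof of the remaining results in Section 2

*Proof of Theorem 2.6.* For $i<N$, each $\tilde\varphi_i^{(l)}$ is $L_i^{(2)}$-Lipschitz and has a zero, so it is bounded by $L_i^{(2)}\operatorname{diam}(\mathcal Z)$. The function $\tilde\varphi_N^{(l)}$ is minus the sum of the others. Hence (F1)–(F3) provide a convergent subsequence.

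Let $(\varphi,\nu,\gamma)$ be any subsequential limit. The balance and marginal conditions pass to the limit. The functional $J$ is weakly continuous, and $|D(\varphi)-D(\varphi')|\le\sum_i\|\varphi_i-\varphi_i'\|_\infty$. By (2.3) and (2.5),
$$0\le J(\gamma^{(l)})-D(\tilde\varphi^{(l)})\le\epsilon_{\rm approx}^{(l)}\to0,$$
so $J(\gamma)=D(\varphi)$. Each non-negative integrand in (4.1) therefore vanishes $\gamma_i$-almost everywhere, as Definition 1.2 requires. ∎

*Proof of Proposition 2.7.* (i) Two equivalent measures give the same integral to each member of the relevant partition. Apply Lemma 2.2(i) with $n=2$ and $q_1=q_2=\mathrm{id}$.

(ii) Feasibility of $\theta$ gives
$$\sum_hp_i(u,h)=\int u\,\mathrm d\mu_i,\qquad \sum_up_i(u,h)=\int h(z)\,\mathrm d\theta_1.$$
Hence $\gamma_i^\circ$ is well defined and has marginals $\mu_i$ and $\nu^\circ$. Whenever $u(\bar x)>0$ and $u(x)h(z)>0$, we have
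$$c_i(\bar x,z_h)\le c_i(x,z)+L_i^{(1)}\rho_i+L_i^{(2)}\rho_0.$$
For each pair with $p_i(u,h)>0$, integrate this in $\bar x$ against $u\mu_i/\int u\,\mathrm d\mu_i$, and in $(x,z)$ against $u(x)h(z)\theta_i$. Summing over $u$, $h$ and $i$ gives the cost bound. ∎

### 4.3. Proof of the results in Section 3

*Proof of Theorem 3.2.* Put $\|v\|:=\sum_i\|f_i^v\|_\infty$. This is a norm on $V$: if $f_i^v\equiv0$, then $w_i$ is constant, so $w_i=0$ by independence, and then $\psi_i=0$. Independence also makes boundedness in $V$ equivalent to boundedness of the coefficients.

(i) Let $S:=\{v\in V:\|v\|=1,\ \ell(v)\ge0\}$. We claim that for each $v\in S$, some $f_i^v$ takes a positive value. Suppose instead that all $f_i^v\le0$. For every $z$,
$$\sum_i\int f_i^v(x,z)\,\mu_i(\mathrm dx)=\ell(v)\ge0.$$
Continuity and full support then force all $f_i^v\equiv0$, contradicting $\|v\|=1$.

The open sets $\{v:f_i^v(s)>0\}$, indexed by $i$ and $s\in\mathcal X_i\times\mathcal Z$, thus cover the compact set $S$. Choose a finite subcover, and let $K_i$ consist of the points $s$ that occur in it with index $i$.

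Suppose that a superlevel set of $(\mathrm{LP}_K)$ contained a sequence with $\|v_n\|\to\infty$. A limit point $v$ of $v_n/\|v_n\|$ would lie in $S$ and satisfy $f_i^v\le0$ on $K_i$ for all $i$. This contradicts the choice of the subcover.

(ii) The point $v^\circ:=(\min c_i,0)_{i=1:N}$ is feasible for every $(\mathrm{LP}_K)$. Let $B$ be the superlevel set of the initial program at level $\ell(v^\circ)$, which is compact. Since constraints are only added, each program has an optimizer, and all its optimizers lie in $B$. By (F4), Step 1 can be carried out and gives $J(\theta)=\ell(v)$.

Suppose that iteration $r$ does not stop. Every later iterate $v^{(r')}$ satisfies the constraints at the points $s_i^{(r)}$, so
$$\epsilon_{\rm LSIP}<\sum_i\big(f_i^{v^{(r)}}-c_i\big)(s_i^{(r)})\le\sum_i\big(f_i^{v^{(r)}}-f_i^{v^{(r')}}\big)(s_i^{(r)})\le\|v^{(r)}-v^{(r')}\|.$$
The compact set $B$ contains no infinite $\epsilon_{\rm LSIP}$-separated sequence, so the algorithm stops. At that point $\hat\theta$ is feasible, $\hat v$ is feasible by the definition of $e_i$, and $J(\hat\theta)-\ell(\hat v)=\sum_ie_i\le\epsilon_{\rm LSIP}$.

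(iii) We have $W_1(\hat\nu_i,\hat\nu_j)\le\overline W_{\mathcal H}$ for $i\ne j$, and this distance is 0 for $i=j$. So (2.4) holds, and (2.5) gives the bound.

(iv) On each space take a linearly independent $\rho$-partition, either a net partition or the hat functions of Example 2.8. Delete one member and use the rest as test functions. Together with 1 they form a basis of the span of the partition, so Assumption 3.1 holds. By Proposition 2.7(i), $\epsilon_{\rm approx}\to\epsilon_{\rm LSIP}$ as $\rho\to0$. ∎

*Proof of Corollary 3.3.* Replacing $\mathcal X_i$ by $\operatorname{supp}(\mu_i)$ does not affect the allocations, the objectives or the equilibrium condition, so we may assume full support. Theorem 3.2, with net partitions and $\epsilon_{\rm LSIP}\to0$, then supplies data for Theorem 2.5 with $\epsilon_{\rm approx}^{(l)}\to0$. Theorem 2.6, applied to the allocations $(\hat\nu^{(l)},\hat\gamma^{(l)})$, yields an equilibrium. Finally, (2.3) and (2.5) give $0\le\alpha-\alpha^*\le\epsilon_{\rm approx}^{(l)}\to0$. ∎
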